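# Geometric Median Problems with No Loss in Distance

Claude

*Autonomous unpublished manuscript*

**Abstract**

The median problem asks for the fewest medians whose total distance to $n$ given vertices is at most a bound $D$. We study algorithms that never exceed $D$, in the model of Lin and Vitter, where every vertex may be a median. In metric spaces of fixed doubling dimension, and hence in fixed-dimensional Euclidean space, local search meets the bound in polynomial time with $1+\epsilon$ times the optimal number of medians. We also determine, for large $d$, the worst-case ratio between the integral and fractional numbers of medians in $\mathbb R^d$. It is $\Theta(d)$ if medians must be vertices and $(1+o(1))\ln d$ if they may be placed anywhere. Both upper bounds come from a rounding algorithm whose running time is polynomial in $n$ and $d$.

**Keywords:** median, clustering, approximation scheme, local search, integrality gap, doubling dimension, Euclidean space.

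## 1 Introduction

Let $V$ be a set of $n$ vertices with a metric $c$ and weights $w_j\ge0$, not all zero. Write $c(j,U)=\min_{i\in U}c(j,i)$ and
$$\operatorname{cost}(U)=\sum_{j\in V}w_j\,c(j,U)^p .$$
We take $p=1$ unless stated otherwise; $p=2$ gives the means objective. Given $D>0$, the *median problem* asks for a smallest $U\subseteq V$ with $\operatorname{cost}(U)\le D$. We denote its size by $s$. The metric has *doubling dimension* at most $d$ if every ball is covered by $2^d$ balls of half the radius. Subsets of $\mathbb R^d$ have doubling dimension $O(d)$. Arithmetic on distances is counted at unit cost.

For vertices in $\mathbb R^d$, Lin and Vitter [15] find fewer than $(2\rho-1)^d(1+\epsilon)s$ medians of cost at most $(1+1/\rho)(1+1/\epsilon)D$. In general, insisting on the bound $D$ makes the problem as hard to approximate as set cover [14]. Our first theorem shows that in fixed dimension the bound can be kept at almost no price.

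**Theorem 1** *Fix $d$, $p\ge1$ and $0<\epsilon\le1$. In metric spaces of doubling dimension at most $d$, a deterministic polynomial-time algorithm finds $U\subseteq V$ with*
$$\operatorname{cost}(U)\le D\qquad\text{and}\qquad |U|\le(1+\epsilon)s .$$

The algorithm is ordinary local search. We show that a local optimum with $(1+\epsilon)k$ medians is at least as good as the global optimum with $k$ medians.

The next two theorems let the dimension grow. Let $\hat s\le s$ be the optimal value of the linear program relaxation of [15], which is recalled in Section 3.

**Theorem 2** *Let $p=1$. In a metric space of doubling dimension $d$, a deterministic algorithm with running time polynomial in the input size finds $U\subseteq V$ with*
$$\operatorname{cost}(U)\le D\qquad\text{and}\qquad|U|\le(5d+13)\,\hat s .$$
*For all large $d$, there are unit-weight instances in $\mathbb R^d$ with $s\ge(d/70)\,\hat s$.*

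**Theorem 3** *Let $p=1$. For $V\subset\mathbb R^d$, a deterministic algorithm with running time polynomial in the input size finds $U\subset\mathbb R^d$ with*
$$\operatorname{cost}(U)\le D\qquad\text{and}\qquad|U|\le(\ln d+15)\,\hat s .$$
*For all large $d$, there are unit-weight instances in which every $U\subset\mathbb R^d$ of cost at most $D$ has $|U|>(\ln d-20\ln\ln d)\,\hat s$.*

Work since [15] has mostly fixed the number of medians and approximated the cost. The ratio $1+2/e+\epsilon$ is now known for general metrics [17], and $1.72$ for Euclidean space [5]. In fixed dimension there are approximation schemes [2,6,8], and local search is one of them [9,12]. An earlier analysis of local search, for means, loses $1+\epsilon$ in both cost and size [3]. All of these algorithms may exceed $D$. The best earlier guarantee we know that respects $D$ in our setting is the factor of about $2\ln(n/s)$ due to Young [19], which holds for arbitrary distances.

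A relative loss in cost cannot in general be repaired by a constant factor more medians (see also [4]). Put weight $2^t$ at the point $2^{-t}$ of the line, for $t=1,\dots,h$. One median achieves cost at most $h$, while any $k$ medians cost at least $h-3k$.

We therefore measure errors differently. In both of our algorithms, the error at a vertex is bounded by the displacement of its median, which may be far smaller than the distance from the vertex to that median. A few extra medians, placed at random according to these displacements, recover the whole error. As in [15], it is essential that they may lie outside the solutions we start from.

## 2 Metric Spaces of Fixed Dimension

This section establishes Theorem 1. An *$r$-net* of a set $S$ is a maximal subset of $S$ with pairwise distances greater than $r$. Every point of $S$ is within $r$ of the net. By repeated halving, for $R\ge r$,
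$$\text{a ball of radius }R\text{ contains at most }(4R/r)^d\text{ points of an }r\text{-net.}\tag{1}$$

Let $V_+$ be the set of vertices of positive weight. Let $\gamma$ be the least positive weight times the $p$th power of the least positive distance, and let $\Gamma$ be the total weight times the $p$th power of the diameter. A *$q$-exchange* replaces a set $L$ by a set $L'$ with $|L'|\le|L|$ and $|L\triangle L'|\le q$. The constant $q=q(d,p,\epsilon)$ is chosen at the end of the proof.

**Algorithm L**

1. If some set of at most $4/\epsilon$ vertices has cost at most $D$, output a smallest one and stop.
2. For $m=1,2,\dots$, do the following.
   - If $m=|V_+|$, output $V_+$ and stop.
   - Start with any set $L$ of $m$ vertices. Repeat $\lceil2m\ln(\Gamma/\gamma)\rceil$ times: apply the $q$-exchange that gives the least cost, and then pad $L$ to $m$ vertices.
   - If $\operatorname{cost}(L)\le D$, output $L$ and stop.

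For the analysis, fix nonempty sets $L,O\subseteq V$ with $m=|L|\ge(1+\epsilon)|O|$. For each vertex $j$, choose nearest points $\ell(j)\in L$ and $o(j)\in O$, at distances $l_j$ and $o_j$. For $\ell\in L$ put $h(\ell)=c(\ell,O)$.

Let $\delta=1/\lceil20/\epsilon\rceil$, so that $|O|\le(1-10\delta)m$. Choose $0<\eta\le1/2$ so small that
$$2\big((1+3\eta)^p-1\big)\le\delta\qquad\text{and}\qquad 8p\,24^p\,32^d\sqrt\eta\le\delta.\tag{2}$$
In Lemmas 1–3, a *constant* depends only on $d$, $p$ and $\epsilon$.

A *move* is a pair $\mu=(A,R)$ with $A\subseteq V$ and $R\subseteq L\setminus A$. It adds $A$ and removes $R$. Points of $A\cap L$ are medians that the move needs to keep. Define
$$\sigma(\mu)=|R|-|A\setminus L|,\qquad \operatorname{gain}_j(\mu)=\big(l_j^p-c(j,A)^p\big)_+ .$$
Let $\operatorname{loss}_j(\mu)=\big(c(j,A)^p-l_j^p\big)_+$ if $\ell(j)\in R$, and $\operatorname{loss}_j(\mu)=0$ otherwise.

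The first lemma groups medians by their distance to the other solution and then partitions each group in space. This plan is due to Friggstad, Rezapour and Salavatipour [12]; see also [9]. The random partition is standard [13].

**Lemma 1 (Blocks)** *There are a constant $q_0$ and a list of moves $(A,R)$, called blocks, with $1\le|A|,|R|\le q_0$ and the following properties.*

*(a) The sets $R$ are disjoint subsets of $L\setminus O$, and $\sum|R|\ge(1-2\delta)|L\setminus O|$.*

*(b) The union $O_1$ of the sets $A\setminus L$ lies in $O$, and $\sum|A\setminus L|\le|O_1|+\delta\sum|R|$.*

*(c) If $\ell\in R$, $o\in O$ and $c(\ell,o)\le3h(\ell)/\eta$, then $c(o,A)\le2\eta h(\ell)$.*

*Proof:* Put $G=4/\eta^2$ and give each $\ell\in L\setminus O$ the level $\lfloor\log_Gh(\ell)\rfloor$. Some residue class of levels modulo $1/\delta$ holds at most a $\delta$ fraction of these medians. Discard them. The others fall into *windows* of the form
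$$\Delta\le h(\ell)<G^{1/\delta-1}\Delta,$$
where $\Delta$ grows by the factor $G^{1/\delta}$ from one window to the next. For each window put $\pi=\eta\Delta$ and $\rho=G^{1/\delta}\pi$. The intervals $[\pi,\rho)$ of different windows are disjoint, and each median in a window satisfies
$$\pi\le\eta h(\ell),\qquad 4h(\ell)/\eta<\rho.\tag{3}$$

Fix a window and let $K=2\cdot12^d/\delta$. Order a $K\rho$-net of $V$, draw $r$ uniformly from $[K\rho,2K\rho]$, and assign each vertex to the first net point within distance $r$. This partitions $V$.

The ball of radius $\rho$ about $\ell$ is split only if $|c(z,\ell)-r|\le\rho$ for some net point $z$. By (1), at most $12^d$ net points can satisfy this, and each does so with probability at most $2/K$. We may therefore fix $r$ so that the balls of at most a $\delta$ fraction of the window's medians are split. Discard those medians as well.

For a part $P$, let $R_P$ be the set of remaining medians of the window that lie in $P$, and suppose that it is nonempty. Let $Q$ be a $\pi$-net of $O\cap P$, and put
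$$A_P=\{o\in Q:\pi\le c(o,L)<\rho\}\ \cup\ \{\ell(o):o\in Q,\ c(o,L)<\pi\}.$$
By (1), $|A_P|\le a:=(8KG^{1/\delta})^d$. Points of the first kind are outside $L$, and points of the second kind have $h<\pi<\Delta$. Hence $A_P\cap R_P=\emptyset$. A point $o\in O\setminus L$ belongs to at most one $A_P$ over all windows, because $c(o,L)$ determines the window.

Let $\ell\in R_P$ and let $o$ be as in (c). By (3), $o\in P$, so some $o'\in Q$ is within $\pi$ of $o$. Again by (3), $c(o',L)\le3h(\ell)/\eta+\pi<\rho$. Thus $A_P$ contains a point within $\pi$ of $o'$, and $c(o,A_P)\le2\pi\le2\eta h(\ell)$. In particular, $A_P$ is nonempty.

Let $b=\lceil a/\delta\rceil$ and $q_0=2b$. If $|R_P|\le2b$, make $(A_P,R_P)$ a block. Otherwise, cut $R_P$ into pieces of sizes between $b$ and $2b$, and pair each piece with $A_P$. In that case the copies of $A_P$ have total size at most $a|R_P|/b\le\delta|R_P|$. This gives (a) and (b). □

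Blocks alone leave an error of up to $2h(\ell(j))$ in the distance of $j$. The next lemma cancels it with moves that add a single vertex.

**Lemma 2 (Compensation)** *There is a finite list of moves $\mu=(A,R)$ with $|A|,|R|\le q_0$, and there are rates $\lambda_\mu\ge0$, with the following properties.*

*(a) $\sum\lambda_\mu=2m$, and each $\ell\in L$ is removed by moves of total rate at most $1$.*

*(b) $\sum\lambda_\mu\sigma(\mu)\ge\delta m$.*

*(c) Each vertex $j$ has a sublist $M_j$ of total rate at most $2$ such that*
$$\sum_\mu\lambda_\mu\operatorname{loss}_j(\mu)-\Big(1-\frac\delta2\Big)\sum_{\mu\in M_j}\lambda_\mu\operatorname{gain}_j(\mu)\le o_j^p-l_j^p .$$

*Proof:* We use three kinds of moves.

- Each block has rate $1-\delta$.
- For $o\in O\setminus L$, the *insertion* $(\{o\},\emptyset)$ has rate $2\delta$ if $o\in O_1$, and rate $1+\delta$ otherwise.
- For $\ell\in L\setminus O$ and $t=0,1,\dots$, put $r=2^th(\ell)$ and take an $(r/8)$-net of the ball of radius $r$ about $\ell$. Each net point $z$ gives a *probe* $(\{z\},\emptyset)$ of rate $2p\,24^p\min(\eta,2^{-t})$. We stop after the first $t$ whose ball is all of $V$.

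We have $\sum_t\min(\eta,2^{-t})\le\sum_t\sqrt{\eta2^{-t}}\le4\sqrt\eta$. By (1) and (2), the probes of one median have total rate at most $\delta$. The total rate of all moves is thus at most $(1-\delta)m+(1+\delta)|O|+\delta m\le2m$. We give the remaining rate to the move $(\emptyset,\emptyset)$, and (a) follows.

Since $|L\setminus O|-|O\setminus L|\ge10\delta m$, Lemma 1 gives
$$\sum\lambda_\mu\sigma(\mu)\ge(1-\delta)^2(1-2\delta)|L\setminus O|-(1+\delta)|O\setminus L|-\delta m\ge4\delta m,$$
which proves (b).

For (c), suppose first that $o_j<l_j$, so that $o(j)\notin L$. Put into $M_j$ the insertion of $o(j)$ and, if $o(j)\in O_1$, one block that adds $o(j)$. These have total rate $1+\delta$, and each gains at least $l_j^p-o_j^p$. Since $(1-\delta/2)(1+\delta)\ge1$, they contribute at most $-(l_j^p-o_j^p)$ to the left side of (c).

It now suffices to show, for every $j$, that the loss term is at most $(o_j^p-l_j^p)_+$ after subtracting the contribution of at most one probe. That probe is also put into $M_j$.

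There is no loss unless $\ell=\ell(j)$ is removed by a block $(A,R)$, and that block is unique. Put $h=h(\ell)$, and note that $h-l_j\le o_j\le l_j+h$. Lemma 1(c), applied to the point of $O$ nearest to $\ell$, gives
$$c(j,A)\le l_j+2h.\tag{4}$$
If $l_j\le h/\eta$, then $c(\ell,o(j))\le2l_j+h\le3h/\eta$, and Lemma 1(c) also gives
$$c(j,A)\le o_j+2\eta h.\tag{5}$$

*Case 1: $l_j<h/4$.* Then $o_j>3h/4>3l_j$. Hence $o_j^p\le2(o_j^p-l_j^p)$, and $c(j,A)\le(1+3\eta)o_j$ by (5). By (2), the loss is at most $(1+\delta)(o_j^p-l_j^p)$. The block has rate $1-\delta$, so no probe is needed.

*Case 2: $l_j\ge h/4$.* Take the least $t\ge0$ with $l_j\le r=2^th$. Then $l_j\ge r/4$. Put $\theta=\min(\eta,2^{-t})$. We claim that
$$c(j,A)\le\max(l_j,o_j)+2\theta r .$$
If $l_j\le h/\eta$, this follows from (5), because $\eta h\le\theta r$. Otherwise $2^{-t}\le h/l_j<\eta$, so $\theta r=h$ and the claim follows from (4).

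The right side of the claim is at most $3r$. The mean value theorem then bounds the loss by
$$(o_j^p-l_j^p)_++2p\,3^{p-1}\theta r^p .$$
One of the probes for $\ell$ and $t$ is within $r/8$ of $j$. It gains at least $(r/4)^p-(r/8)^p\ge(r/8)^p$, so its rate times its gain is at least $2p\,3^p\theta r^p$. Since $1-\delta/2\ge1/3$, it pays for the last term. □

A single move may enlarge $L$. To obtain an exchange, we perform a constant number of random moves together.

**Lemma 3 (Exchange)** *There is a constant $q$ such that, if $\operatorname{cost}(L)>\operatorname{cost}(O)$, some $q$-exchange lowers the cost of $L$ by at least $(\operatorname{cost}(L)-\operatorname{cost}(O))/(2m)$.*

*Proof:* We choose a constant $T$ and then a constant $m_0$, and put $q=\max(2Tq_0,2m_0)$. If $m\le m_0$, we replace $L$ by $O$. So assume $m>m_0$.

Draw $T$ independent moves $\mu_a=(A_a,R_a)$ from the list of Lemma 2, with probabilities $\lambda_\mu/(2m)$, and let
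$$L^*=\Big(L\setminus\bigcup_aR_a\Big)\cup\bigcup_aA_a .$$
Let $\mathcal E$ be the event $|L^*|\le m$. Put $L'=L^*$ on $\mathcal E$, and $L'=L$ otherwise. Passing to $L'$ is always a $q$-exchange.

We first show that $\mathcal E$ is likely even after conditioning on one draw. The conditioned draw adds at most $q_0$ points, so
$$|L^*|\le m+q_0-\sum_a\sigma(\mu_a)+\sum_{a\ne b}|R_a\cap(R_b\cup A_b)|,$$
where the indices range over the other $T-1$ draws.

The first sum has mean at least $(T-1)\delta/2$ and variance at most $Tq_0^2$. By Chebyshev's inequality, for a large enough constant $T$ it is at least $q_0$ with probability at least $1-\delta/8$. By Lemma 2(a), the second sum has mean at most $T^2q_0/m$. With $m_0=\lceil8T^2q_0/\delta\rceil$, it is zero with probability at least $1-\delta/8$.

Fix a vertex $j$. The probability that one of the other draws lies in $M_j$ is at most $T/m\le\delta/4$. Hence, given any one draw, with probability at least $1-\delta/2$ the event $\mathcal E$ holds and no other draw lies in $M_j$.

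Next, we have
$$c(j,L^*)^p-l_j^p\le\sum_a\operatorname{loss}_j(\mu_a)-\max_a\operatorname{gain}_j(\mu_a).$$
If some gain is positive, this holds because $L^*$ contains every $A_a$. Otherwise, either $\ell(j)$ is in no $R_a$ and remains available, or it lies in some $R_a$ and $j$ can use $A_a$.

We count the gain only when $\mathcal E$ holds and exactly one draw lies in $M_j$. By Lemma 2(c),
$$\mathbf E\big[c(j,L')^p-l_j^p\big]\le\frac T{2m}\Big(\sum_\mu\lambda_\mu\operatorname{loss}_j(\mu)-\Big(1-\frac\delta2\Big)\sum_{\mu\in M_j}\lambda_\mu\operatorname{gain}_j(\mu)\Big)\le\frac T{2m}(o_j^p-l_j^p).$$
Multiplying by $w_j$ and summing over $j$ proves the lemma. □

To finish Theorem 1, take $q$ from Lemma 3 with $\epsilon/3$ in place of $\epsilon$. Algorithm L outputs only sets of cost at most $D$. Its output is optimal if $s\le4/\epsilon$, or if an optimal set has cost zero, since then $s=|V_+|$.

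In the remaining case, adding one vertex to an optimal set gives a set $O$ of size $s+1$ and cost at most $D-\gamma$. Consider the round
$$m=\lceil(1+\epsilon/3)(s+1)\rceil\le(1+\epsilon)s,$$
if the algorithm reaches it. While $\operatorname{cost}(L)-\operatorname{cost}(O)$ is positive, each exchange multiplies it by at most $1-1/(2m)$. It starts at no more than $\Gamma$ and so ends at no more than $\gamma$. The algorithm therefore stops in this round. Its running time is $n^{O(q)}(1+\ln(\Gamma/\gamma))$. □

The following proposition gives three limits on improving Theorem 1.

**Proposition 1** *There is an absolute constant $d_0$ such that the following hold for weighted instances of doubling dimension at most $d_0$.*

*(a) Computing $s$ is NP-hard.*

*(b) Unless $\mathrm{FPT}=\mathrm{W}[2]$, the guarantee of Theorem 1 cannot be achieved in time $f(\epsilon)$ times a fixed polynomial.*

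*(c) If medians must come from a prescribed subset of $V$, no polynomial-time algorithm meets $D$ with $o(\log n)$ times the optimal number of medians, unless $\mathrm P=\mathrm{NP}$.*

*Proof:* Take a set cover instance with sets $S_1,\dots,S_M$ and elements $e=1,\dots,N$. Choose some integer points of an interval $[0,H]$, each labelled by a set. Add a vertex of weight $1$ for each element $e$, and put $B_e=4^eH$. The distance from $e$ to a labelled point is $B_e$ if the label contains $e$, and $B_e+1$ otherwise. The distance between elements $e\ne e'$ is $B_e+B_{e'}$.

This is a metric. Placing $e$ at $-B_e$ on the line changes each distance by a factor of at most $2$, so the doubling dimension is bounded.

For (c), use the points $1,\dots,M$, with weight zero and labels $S_1,\dots,S_M$, as the only permitted medians. With $D=W:=\sum_eB_e$, the feasible solutions are exactly the covers. Approximating set cover within $o(\log n)$ is NP-hard [10].

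For (a) and (b), use $k$ segments of length $M+1$, separated by gaps of length $2(M+1)$. In each segment, the interior integer points have weight zero and labels $S_1,\dots,S_M$. The two ends have weight $W$ and empty labels. Let $D=k(M+1)W+W$.

A segment with exactly one median costs $(M+1)W$, and a segment with none costs at least $4(M+1)W$. If at most $k$ medians are used, the empty segments are at least as numerous as those with several medians. A feasible solution of that size must therefore have one median in each segment. Thus $s\le k$ if and only if $k$ sets cover all elements. This question is NP-hard, and it is W[2]-hard in the parameter $k$ [11]. The guarantee of Theorem 1 with $\epsilon=1/(k+1)$ decides it. □

## 3 Metric Spaces of Arbitrary Dimension

We turn to Theorem 2, and from now on $p=1$. The relaxation of [15] minimizes $\sum_iy_i$ subject to
$$\sum_{i,j}w_j\,c(i,j)\,x_{ij}\le D,\qquad\sum_ix_{ij}=1\quad(j\in V),\qquad0\le x_{ij}\le y_i\quad(i,j\in V).$$
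Let $(x,y)$ be optimal. Put $k=\hat s\ge1$ and $C_j=\sum_ic(i,j)x_{ij}$.

We start from the filtering step of Lin and Vitter. By Markov's inequality, the ball of radius $2C_j$ about $j$ has $y$-mass at least $1/2$. Choose disjoint balls greedily in order of nondecreasing $C_j$, and let $N$ be the set of their centers. Then
$$|N|\le2k,\qquad b_j:=c(j,N)\le4C_j\quad\text{for all }j.\tag{6}$$

A *perturbation of quality $\Lambda\ge8$* assigns to each $i\in V$ a random point $z_i$ such that, for all $j\in V$,
$$\mathbf E\big(c(i,j)-c(z_i,j)\big)_+\ge b_i/\Lambda\qquad\text{whenever }c(i,j)\ge b_i/9.\tag{7}$$
Given a perturbation, we round as follows. Step 3 is the sampling step used in [18].

**Algorithm R**

1. Start with $U=N$.
2. Repeat $\lceil k\rceil$ times: draw $i$ with probability $y_i/k$, and add both $i$ and a fresh copy of $z_i$ to $U$.
3. Repeat $\lceil k\ln(4\Lambda)\rceil$ times: draw $i$ with probability $y_i/k$, and add $i$ to $U$.

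**Lemma 4** *Algorithm R outputs at most $(\ln\Lambda+9)k$ medians, and $\mathbf E\,c(j,U)\le C_j$ for every $j$.*

*Proof:* The size is at most $2k+2(k+1)+k\ln(4\Lambda)+1\le(\ln\Lambda+9)k$.

Fix $j$. We may assume $b_j>C_j$. Using an independent coin, call a draw of $i$ a *hit* with probability $x_{ij}/y_i$. Each draw is a hit with probability $1/k$, and the location of a hit has distribution $(x_{ij})_i$.

Let $i$ and $i'$ be independent with this distribution. They represent the first hits of Steps 2 and 3, when those exist. Put
$$X=c(i,j),\qquad X'=c(i',j),\qquad Y=(X-c(z_i,j))_+,\qquad S=\mathbf EY+\mathbf E(X-X')_+ .$$

Both steps have a hit with probability at least $(1-1/e)(31/32)>1/2$. On that event the expected distance of $j$ is at most
$$\mathbf E\min(X-Y,X')\le C_j-S/2 .$$
If exactly one step has a hit, the expected distance is at most $C_j$. With probability at most $1/(4\Lambda)$ there is no hit, and then the distance is at most $b_j$. Therefore
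$$\mathbf E\,c(j,U)\le C_j-\frac S4+\frac{b_j-C_j}{4\Lambda}.$$

It remains to show that $b_j-C_j=\mathbf E(b_j-X)\le\Lambda S$. We split the expectation in two.

*Case 1: $X\ge b_j/8$.* Then $b_i\le X+b_j\le9X$, so (7) applies. Also $b_j-X\le b_i$. This case contributes at most $\Lambda\,\mathbf EY$.

*Case 2: $X<b_j/8$.* By symmetry, Jensen's inequality and (6),
$$\mathbf E(X-X')_+=\mathbf E(X'-X)_+\ge\mathbf E(C_j-X)_+\ge\frac{b_j}8\Pr[X<b_j/8].$$
This case contributes at most $8\,\mathbf E(X-X')_+$. □

By Lemma 4, the expected cost is at most $D$. Suppose that each $z_i$ has an explicit distribution of polynomial support. The draws are independent, so $\Pr[c(j,U)>r]$ is an explicit product, also after some draws are fixed. The method of conditional expectations then finds an outcome of cost at most $D$ in deterministic polynomial time.

**Lemma 5** *In doubling dimension $d$, there is a perturbation of quality $36\cdot72^d$ with values in $V$.*

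*Proof:* If $b_i=0$, let $z_i=i$. Otherwise draw $t\ge0$ with probability $2^{-t-1}$ and put $r=2^tb_i$. Let $z_i$ be a uniform point of an $(r/18)$-net of the ball of radius $r$ about $i$. By (1), the net has at most $72^d$ points.

Suppose $c(i,j)\ge b_i/9$, and take the least $t\ge0$ with $c(i,j)\le r$. Then $c(i,j)\ge r/9$, while some net point is within $r/18$ of $j$. The expectation in (7) is therefore at least
$$2^{-t-1}\,72^{-d}\,\frac r{18}=\frac{b_i}{36\cdot72^d}.\qquad\square$$

For each $i$, this argument uses at most $n$ values of $t$, and for the others we may put $z_i=i$. The algorithm need not know $d$, since it can replace $72^d$ by the size of the largest net. As $\ln(36\cdot72^d)+9\le5d+13$, Lemmas 4 and 5 give the upper bound of Theorem 2.

**Lemma 6** *For all large $d$, there is a unit-weight instance in $\mathbb R^d$ with $\hat s\le10/3$ and $s>d/20$.*

*Proof:* The binary entropy of $0.3$ is less than $0.9$. By the Gilbert–Varshamov bound [16], for large $d$ there is a binary linear code of length $d$, dimension at least $d/10$ and minimum distance at least $0.3d$.

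The vertices are the unit vectors $e_1,\dots,e_d$ and the points $v_u=2u-\mathbf1\in\{\pm1\}^d$, one for each of the $n_0$ nonzero codewords $u$. The distance from $v_u$ to $e_a$ is $\sqrt{d-1}$ if $u_a=1$, and $\sqrt{d+3}$ otherwise. Distinct points $v_u$ are at distance at least $\sqrt{1.2d}\ge\sqrt{d+3}$.

Let $D=n_0\sqrt{d-1}+\sqrt2\,d$. Put mass $10/(3d)$ on each $e_a$. Every $v_u$ then has a unit of mass at distance $\sqrt{d-1}$, and every $e_a$ has a unit within $\sqrt2$. Hence $\hat s\le10/3$.

Let $U\subseteq V$ have size at most $d/20$. By linearity, at least $2^{d/20}$ codewords vanish at every $a$ with $e_a\in U$. Therefore
$$\operatorname{cost}(U)\ge(n_0-d)\sqrt{d-1}+\big(2^{d/20}-1-d\big)\big(\sqrt{d+3}-\sqrt{d-1}\big),$$
which exceeds $D$ for large $d$. □

The ratio $s/\hat s$ in Lemma 6 exceeds $3d/200>d/70$, and Theorem 2 follows.

## 4 Euclidean Spaces

Theorem 3 allows medians anywhere in $\mathbb R^d$. A short step in a random direction is then a far better perturbation.

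**Lemma 7** *For $V\subset\mathbb R^d$, there is a perturbation of quality $288d$ with values in $\mathbb R^d$ and with support of polynomial size.*

*Proof:* Let $\xi\in\{\pm1\}^d$ have unbiased, 4-wise independent coordinates. Sample spaces of polynomial size for $\xi$ can be constructed in polynomial time [1]. Put $z_i=i+\tau\xi$, where $\tau=b_i/(36d)$.

We may assume $b_i>0$. Let $X=c(i,j)\ge b_i/9$ and $Z=\langle\xi,(j-i)/X\rangle$. Then
$$c(z_i,j)=\sqrt{X^2-2\tau XZ+\tau^2d}\le X-\tau Z+\frac{\tau^2d}{2X}\le X-\tau Z+\frac\tau8 .$$
We have $\mathbf EZ=0$, $\mathbf EZ^2=1$ and $\mathbf EZ^4\le3$. Hölder's inequality gives $\mathbf E|Z|\ge1/\sqrt3$, so $\mathbf EZ_+\ge1/4$. The expectation in (7) is thus at least $\tau/4-\tau/8=b_i/(288d)$. □

Since $\ln288<6$, Lemmas 4 and 7 give the upper bound of Theorem 3.

For the lower bound we use indicator vectors of sets, an embedding familiar from hardness proofs for clustering [7]. Let $t=\lceil\ln^2d\rceil$, and let $S$ be a uniformly random $t$-subset of $\{1,\dots,d\}$. For $u\in\mathbb R^d$, write $u(S)=\sum_{a\in S}u_a$ and
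$$g_u(S)=t-\|\mathbf1_S-u\|^2=2u(S)-\|u\|^2 .$$
The unit vector $e_a$ has $g=1$ on the sets that contain $a$. We show that no point does much better.

**Lemma 8** *Let $u\in\mathbb R^d$ be nonnegative, and let $a(u)$ index a largest coordinate of $u$. Define*
$$Z_u=(g_u(S)-1)_++\mathbf1\big[g_u(S)>3/4\text{ and }a(u)\notin S\big].$$
*Then $\mathbf EZ_u=O(t^9/d^2)$, uniformly in $u$.*

*Proof:* If $\|u\|>2\sqrt t$, then $g_u\le2\sqrt t\,\|u\|-\|u\|^2<0$ and $Z_u=0$. Otherwise, the set $H=\{a:u_a>1/(8t)\}$ has at most $256t^3$ elements. Three cases cover all outcomes.

*Case 1: $|S\cap H|\ge2$.* This has probability at most $(|H|t/d)^2=O(t^8/d^2)$, and $Z_u\le t$ always.

*Case 2: $|S\cap H|\le1$ and $a(u)\notin S$.* Let $v$ be the largest value of $u$ on $S$. Then $u(S)\le v+1/8$ and $\|u\|^2\ge2v^2$. Hence $g_u\le2v-2v^2+1/4\le3/4$, and $Z_u=0$.

*Case 3: $a(u)\in S$.* Let $z$ be $u$ with coordinate $a(u)$ set to zero. Then $g_u-1\le2z(S)-\|z\|^2$. So $Z_u=0$ if $z=0$, and $Z_u\le z(S)^2/\|z\|^2$ otherwise. Moreover,
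$$\mathbf E\big[\mathbf1[a(u)\in S]\,z(S)^2\big]\le\Big(\frac td\Big)^2\|z\|^2+\Big(\frac td\Big)^3\Big(\sum_az_a\Big)^2\le\frac{t^2+t^3}{d^2}\,\|z\|^2 .$$
This case contributes $O(t^3/d^2)$. □

We can now complete Theorem 3. The vertices are $e_1,\dots,e_d$ and all $n_0=\binom dt$ vectors $\mathbf1_S$. Let $D=n_0\sqrt{t-1}+\sqrt2\,d$. Putting mass $1/t$ on each $e_a$ is feasible, so $\hat s\le d/t$.

Put $\beta=\ln d-20\ln\ln d$, and let $U\subset\mathbb R^d$ have at most $\beta d/t$ points. We may assume that they are nonnegative, because raising a negative coordinate to zero increases no distance to a vertex.

Let $g=\max_{u\in U}g_u(S)$, so that $c(\mathbf1_S,U)=\sqrt{t-g}$. The difference $\sqrt{t-g}-\sqrt{t-1}$ is always at least $-(g-1)_+$, and it is at least $1/(8\sqrt t)$ when $g\le3/4$. Let $\mathcal B$ be the event that $S$ contains no index $a(u)$ with $u\in U$. Then
$$c(\mathbf1_S,U)-\sqrt{t-1}\ \ge\ \frac{\mathbf1[\mathcal B]}{8\sqrt t}-\sum_{u\in U}Z_u .\tag{8}$$

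Since $\beta^2\le t$,
$$\Pr[\mathcal B]\ge\Big(1-\frac{|U|}{d-t}\Big)^t=\Omega(e^{-\beta})=\Omega\Big(\frac{\ln^{20}d}d\Big).$$
By Lemma 8, the sum in (8) has mean $O(\beta t^8/d)=O(\ln^{17}d/d)$. The left side of (8) therefore has mean at least $1/d$ for large $d$, and
$$\operatorname{cost}(U)\ge n_0\sqrt{t-1}+n_0/d>D .$$
Every set of cost at most $D$ thus has more than $\beta d/t\ge\beta\hat s$ points. □

The same two bounds on the ratio hold if the fractional solution may also use finitely many arbitrary points of $\mathbb R^d$. For the upper bound, add those points as vertices of weight zero.

## 5 Conclusions

In fixed doubling dimension, the median problem has a polynomial-time approximation scheme that never exceeds the distance bound. In $\mathbb R^d$, matching the fractional total distance requires, in the worst case, a factor $\Theta(d)$ more medians at vertices, or a factor $(1+o(1))\ln d$ more medians at arbitrary points.

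Lin and Vitter asked for the worst-case Euclidean ratio of integral to fractional total distance with the same number of medians. Our results determine how many medians bring that ratio down to $1$. They do not determine its value when no extra medians are allowed.
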